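# Solving Linear Equations in Clustered Multi-Agent Systems with Local Memory and Scalar Inter-Cluster Messages

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Rai, Mou and Anderson solve a consistent system $Ax=b$ of $m$ equations in a clustered network without aggregators, at the cost of an $m$-dimensional coordination state that every agent stores and transmits. We show that a common clock removes this cost. For fixed undirected networks that are connected, globally and within each cluster, we give a linear algorithm in which an agent holding an $m_{ij}\times n_i$ block stores $O(m_{ij}+n_i)$ numbers and each inter-cluster message is one scalar. It needs no tuning and converges exponentially to a least-squares solution for every $A$, $b$ and initial state. Given spectral bounds and the network size, an accelerated version has an explicit round complexity that is linear in a condition number, up to a logarithm. For time-varying directed networks that are uniformly jointly strongly connected, globally and within clusters, and whose agents know their out-degrees, a nonlinear algorithm converges exponentially with the same order of memory and two scalars per inter-cluster message. A rank argument shows that time-invariant linear algorithms cannot match the first result, and periodic linear algorithms cannot match the second.

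## I. Introduction

Consensus-based solvers for $Ax=b$ give each agent complete rows of the equation and a copy of the whole unknown [2]. The double-layered algorithms of [3], [4] let an agent hold only a small block of $A$, but place an aggregator in every cluster. Rai, Mou and Anderson [1] removed the aggregators. Their Theorem 3.4 gives exponential convergence for solvable equations on fixed connected undirected networks. In exchange, each agent stores and transmits a vector with one entry per equation, even if it holds a single entry of $A$. Remark 3.1 of [1] attributes this to the absence of aggregators. Least-squares solutions and time-varying networks are left there as future work.

The same cost appears in related work. Pham and Ahn [5] obtain least-squares solutions with local variables, but require the agents sharing each row to induce a connected subgraph. When sharing agents are not connected, the methods of [6], [7] give additional copies to the agents between them, so a bottleneck agent may hold all $m$. Compression [8] and scheduling [9] shorten the messages of row-partitioned solvers, but each agent still stores a full vector. The optimal first-order methods for coupled constraints [10], [11] keep $m$-dimensional variables at every node, and gradient tracking over time-varying graphs [12] also uses full-length vectors. Summing along a spanning tree would save memory, but requires electing a root.

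Serving the equations one at a time does not by itself help, because the coordination states are integrators and cannot be discarded between turns. We instead let the agents holding an equation exchange values through all the others, in such a way that the exchange is *exactly* conservative although the intermediate agents then erase their registers. Assuming a common clock, this improves [1, Theorem 3.4] as follows.

1) On the networks of [1], memory per agent falls from $n_i+m$ to $O(m_{ij}+n_i)$, and inter-cluster messages fall from $m$ scalars to one. The equation need not be solvable (Theorem 3.3(i)).
2) With tuned parameters, the total traffic per inter-cluster link is, up to logarithms, no larger than that of the method of [10], which uses $m$-dimensional states (Theorem 3.3(ii)).
3) Local memory also suffices on uniformly jointly strongly connected directed networks with known out-degrees, using a nonlinear algorithm (Theorem 3.5).

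Proposition 3.6 shows that the large state in [1] is forced by linearity and time invariance together. The matrix behind our exchange is an instance of the bi-stochastic kernel of Coifman and Hirn [13]. Our contribution is its use as a relay protocol, and the solvers that result. We also use the scaled augmented system and conjugate gradients [14], momentum [15], Chebyshev gossip [16] and push-sum [17], [18].

*Notations:* $\mathrm{col}\{\cdot\}$ and $\mathrm{diag}\{\cdot\}$ denote column stacks and block diagonal matrices. The vector of ones is $\mathbf 1$, the Euclidean or spectral norm is $\|\cdot\|$, and $M^+$ is the pseudoinverse of $M$.

## II. Problem Formulation

We use the model of [1]. There are $p$ clusters, cluster $i$ has $p_i$ agents, and $N=\sum_i p_i$. The communication graph is $\mathbb G$, and cluster $i$ induces the subgraph $\mathbb G_i$. Until Section III-B, these graphs are fixed, undirected and connected.

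Write $A=[A_1\ \cdots\ A_p]\in\mathbb R^{m\times n}$ with $A_i\in\mathbb R^{m\times n_i}$, and $b=\sum_i b_i$. The rows of $[A_i\ b_i]$ are partitioned among the agents of cluster $i$. Agent $v=i_j$ *owns* $m_v=m_{ij}\ge1$ rows, picked out by a selector matrix $E_v$, and knows $A_v=E_vA_i$ and $b_v=E_vb_i$. Thus each row has one owner per cluster, and $p_i\le m$.

As in [1], an agent also knows $m$, $E_v$, and which neighbors belong to its cluster. We add a common clock. Agents need not know $p$, $n$ or their cluster's index. Memory means the number of real variables an agent keeps, apart from its data, link weights and time counters.

For the analysis, let $F_v$ select the $n_i$ unknowns of the cluster of $v$. Put $E=\mathrm{col}\{E_v\}$, $F=\mathrm{col}\{F_v\}$, $\widehat A=\mathrm{diag}\{A_v\}$ and $\widehat b=\mathrm{col}\{b_v\}$. Then

$$A=E^\top\widehat AF,\qquad b=E^\top\widehat b,\qquad E^\top E=pI,\qquad F^\top F=\Theta:=\mathrm{diag}\{p_iI_{n_i}\}. \tag{1}$$

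Agent $v$ keeps an estimate $x_v\in\mathbb R^{n_i}$. We require two conditions.

- *Local consensus:* $x_v\to x_i^*$ for all $v$ in cluster $i$.
- *Least squares:* $x^*=\mathrm{col}\{x_1^*,\dots,x_p^*\}$ satisfies $A^\top(Ax^*-b)=0$.

When $Ax=b$ is solvable, the second condition is the global conservation condition $\sum_i(A_ix_i^*-b_i)=0$ of [1].

## III. Main Results

### A. Fixed networks

Let $L$ be the Laplacian of $\mathbb G$ or of some $\mathbb G_i$, and let that graph have $N'$ nodes. A *diffusion* replaces a vector $s$, with one entry per node, by $Ws$, where $W$ is symmetric and nonnegative and $W\mathbf 1=\mathbf 1$. Each of the following diffusions uses scalar messages and at most three registers per node.

**(D1)** Run $\dot s=-Ls$ for an arbitrary fixed time $\tau>0$. Then $W=e^{-\tau L}$ has positive entries.

**(D2)** Run $m$ rounds of Metropolis averaging, with weight $1/(1+\max\{\deg u,\deg v\})$ on the edge $uv$. Then $W_{uv}>0$ whenever $u$ and $v$ are within distance $m$.

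**(D3)** Suppose the agents know $N$ and numbers $0<\lambda_-<\lambda_+$ enclosing the nonzero Laplacian eigenvalues of $\mathbb G$ and all $\mathbb G_i$. Put $\chi=\lambda_+/\lambda_-$ and $\ell=\lceil\sqrt\chi\ln(2N)\rceil$. In $\ell$ rounds, apply $W=q(L)$, where $q$ is the Chebyshev polynomial of degree $\ell$ for $[\lambda_-,\lambda_+]$, normalized by $q(0)=1$. On that interval $|q|\le2e^{-2\ell/\sqrt\chi}\le1/(2N^2)$. Hence $\|W-\mathbf 1\mathbf 1^\top/N'\|\le1/(2N^2)$, and every entry of $W$ is at least $(1-\frac1{2N})/N'$.

Let a nonempty set $\mathcal T$ of nodes hold values $u\in\mathbb R^{\mathcal T}$, and let $J$ extend such vectors by zero. A *relay step* consists of three diffusions.

1) Diffuse the indicator of $\mathcal T$, obtaining $\pi=WJ\mathbf 1$.
2) Diffuse the values, obtaining $s=WJu$.
3) Every node $w$ replaces $s_w$ by $s_w/\pi_w$. Diffuse once more, and let the nodes of $\mathcal T$ read the result.

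The registers $s$ and $\pi$ may then be erased. The nodes of $\mathcal T$ have computed $P_{\mathcal T}u$, where

$$P_{\mathcal T}=J^\top W\,\mathrm{diag}(\pi)^{-1}WJ. \tag{2}$$

**Lemma 3.1:** Let $\mathcal T$ be the owners of a row, with diffusions on $\mathbb G$, or a whole cluster, with diffusions on $\mathbb G_i$. Under any of (D1)–(D3), $\pi$ is positive, and $P_{\mathcal T}$ is symmetric, positive semidefinite and stochastic, with simple eigenvalue $1$. Under (D3), its other eigenvalues are at most $1/(2N)$.

*Proof:* Under (D1) and (D3), $W$ is entrywise positive, so $\pi$ and $P_{\mathcal T}$ are too. The same holds under (D2) on a cluster, whose diameter is at most $m-1$.

For a row under (D2), each agent is within distance $m-1$ of the owner in its own cluster, so $\pi>0$. If an edge joins two clusters, either endpoint is within distance $m$ of both clusters' owners. The corresponding entry of (2) is therefore positive. Since $\mathbb G$ is connected, $P_{\mathcal T}$ is irreducible.

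In all cases (2) is a nonnegative Gram matrix, and

$$P_{\mathcal T}\mathbf 1=J^\top W\,\mathrm{diag}(\pi)^{-1}\pi=J^\top W\mathbf 1=\mathbf 1.$$

Irreducibility makes the eigenvalue $1$ simple.

Under (D3), write $W=(1-\delta)\mathbf 1\mathbf 1^\top/N'+\delta W'$ with $\delta=1/(2N)$ and $W'$ stochastic. Let $\mathrm{osc}(u)=\max u-\min u$. The matrix $\mathrm{diag}(\pi)^{-1}WJ$ is row stochastic, so $\mathrm{osc}(P_{\mathcal T}u)\le\delta\,\mathrm{osc}(u)$. Apply this to an eigenvector orthogonal to $\mathbf 1$. ∎

Symmetry now gives $\mathbf 1^\top P_{\mathcal T}u=\mathbf 1^\top u$. The sum over the owners is preserved exactly, even when the diffusions are far from consensus.

Give agent $v$ a variable $y_v\in\mathbb R^{m_v}$ in addition to $x_v$, and stack all of these as $\xi=\mathrm{col}\{y,x\}$. A *sweep* performs a relay step for each of the $m$ rows in turn, on the copies of that row in $y$. It then performs one relay step inside all clusters simultaneously, on the vectors $x_v$. A sweep takes $3(m+1)$ diffusions and computes a linear map $\xi\mapsto P\xi$.

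Let $G=\mathrm{diag}\{E,F\}$, and let $\Pi$ be the orthogonal projection onto $\mathrm{Im}\,G$. By Lemma 3.1,

$$0\preceq P\preceq I,\qquad \ker(I-P)=\mathrm{Im}\,G,\qquad P\Pi=\Pi P=\Pi, \tag{3}$$

and $\|P-\Pi\|\le1/(2N)$ under (D3).

Agent $v$ also keeps a coordination state $z_v\in\mathbb R^{m_v+n_i}$, with $z$ ordered like $\xi$. Put $\eta=\mathrm{col}\{\xi,z\}$. For $\gamma,k>0$ and $\Lambda\in\{I,P\}$, define

$$H=\begin{bmatrix}\gamma I&\widehat A\\ \widehat A^\top&0\end{bmatrix},\quad f=\begin{bmatrix}\widehat b\\0\end{bmatrix},\quad Q=\begin{bmatrix}\Lambda H\Lambda&k(I-P)\\k(I-P)&0\end{bmatrix},\quad R=\begin{bmatrix}\Lambda f\\0\end{bmatrix}.$$

With a positive diagonal matrix $S$, the update law is

$$\eta_{t+1}=\eta_t-SQS\,(Q\eta_t-R)+\beta(\eta_t-\eta_{t-1}). \tag{4}$$

**Remark 3.2:** Multiplication by $H$ or $S$ is local. Computing $Q\eta-R$, or a product with $Q$, takes two sweeps. For $\Lambda=I$ they act on $\xi$ and $z$. For $\Lambda=P$ they act on $\xi$ and then on $HP\xi-f-kz$, with $f$ omitted for a plain product. One iteration therefore takes $12(m+1)$ diffusions. Each agent keeps a fixed number of vectors of length $m_v+n_i$, and reuses the same relay registers for all rows. A message has one scalar between clusters and at most $n_i$ scalars within cluster $i$.

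**Theorem 3.3:** Let $\mathbb G$ and all $\mathbb G_i$ be fixed, undirected and connected. Let $A$, $b$ and $\eta_0=\eta_{-1}$ be arbitrary. With either parameter choice below, (4) converges exponentially to a point $\eta^*$ whose estimates satisfy local consensus and the least-squares condition. Agent $v$ in cluster $i$ uses $O(m_v+n_i)$ memory, with an absolute constant, and each inter-cluster message is one scalar.

**(i)** *No tuning.* Use (D1) with any $\tau>0$, or (D2). Take $\Lambda=I$, $\gamma=k=1$, $\beta=0$, and let $S$ equal $1/(2+\|A_v\|)$ on the coordinates of agent $v$.

**(ii)** *Explicit rate.* Use (D3). Suppose the nonzero singular values of $\widetilde A=p^{-1/2}A\Theta^{-1/2}$ lie in a known interval $[\sigma_-,\sigma_+]$ with $\sigma_->0$. Put $\kappa=\sigma_+/\sigma_-$ and $\rho=1-1/(136\kappa)$. Take $\Lambda=P$, $\gamma=\sigma_-$, $k=4\sigma_+$, $\beta=\rho^2$ and $S=I/(8\sigma_+)$. Then

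$$\|\eta_t-\eta^*\|\le(2t+1)\rho^t\,\|\eta_0-\eta^*\|. \tag{5}$$

In particular, reducing the error by a factor $\epsilon\in(0,1)$ takes

$$O\big(m\,\kappa\sqrt\chi\,\log(2N)\log(2\kappa/\epsilon)\big) \tag{6}$$

communication rounds.

*Proof:* The resource bounds are in Remark 3.2. We first identify the solutions of $Q\eta=R$, then prove (i), and finally prove (ii).

*Step 1.* By (3), the second block row of $Q\eta=R$ says that $\xi=\mathrm{col}\{E\bar y,F\bar x\}$ for some $\bar y,\bar x$. This gives local consensus and $\Lambda\xi=\xi$. The first block row becomes

$$\Lambda(H\xi-f)+k(I-P)z=0.$$

We have $\mathrm{Im}(I-P)=\ker G^\top$ and $G^\top\Lambda=G^\top$. Hence a suitable $z$ exists if and only if $G^\top(H\xi-f)=0$. By (1), this is

$$\gamma p\,\bar y+A\bar x=b,\qquad A^\top\bar y=0.$$

These equations hold exactly when $\bar x$ is a least-squares solution and $\bar y=(b-A\bar x)/(\gamma p)$. So $Q\eta=R$ is solvable, and each solution meets both requirements.

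*Step 2.* Fix a solution $\eta^\circ$. Put $M=S^{1/2}QS^{1/2}$ and $e_t=S^{-1/2}(\eta_t-\eta^\circ)$. Then (4) reads

$$e_{t+1}=(I-M^2)e_t+\beta(e_t-e_{t-1}). \tag{7}$$

In case (i), writing $\xi_v=\mathrm{col}\{y_v,x_v\}$,

$$|\eta^\top Q\eta|\le\sum_v(1+\|A_v\|)\|\xi_v\|^2+\|\xi\|^2+\|z\|^2\le\eta^\top S^{-1}\eta.$$

Thus $M$ is symmetric with $\|M\|\le1$. Since $\beta=0$, $e_t$ converges exponentially to the orthogonal projection of $e_0$ onto $\ker M$. The corresponding limit $\eta^*$ satisfies $Q\eta^*=R$, which proves (i).

*Step 3.* In case (ii), the columns of $V=G(G^\top G)^{-1/2}$ form an orthonormal basis of $\mathrm{Im}\,G$, and

$$V^\top HV=\begin{bmatrix}\gamma I&\widetilde A\\\widetilde A^\top&0\end{bmatrix}.$$

Each eigenvalue of this matrix is $0$, $\gamma$, or $\gamma/2\pm\sqrt{\gamma^2/4+\sigma^2}$ for a nonzero singular value $\sigma$ of $\widetilde A$. Since $\gamma\le\sigma\le\sigma_+$, the nonzero eigenvalues of $\Pi H\Pi$ have modulus in $[\gamma/2,\,2\sigma_+]$.

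Each $A_v$ is a submatrix of $A$, so $\|A_v\|\le\|A\|\le N\sigma_+$ and $\|H\|\le2N\sigma_+$. With $\bar H=PHP$,

$$\|\bar H\|\le\|\Pi H\Pi\|+2\|P-\Pi\|\,\|H\|\le4\sigma_+=k.$$

Therefore $\|Q\|\le2k$ and $\|M\|\le1$.

Next we bound the nonzero eigenvalues of $Q$ away from zero. Let $K=k(I-P)$, so that $\|K^+\|\le2/k$. Take a unit vector $\mathrm{col}\{w_1,w_2\}=Q\,\mathrm{col}\{\xi^0,z^0\}$ in the image of $Q$. We construct a short preimage.

Put $\xi'=K^+w_2=(I-\Pi)\xi^0$, so that $\|\xi'\|\le2/k$. Since $\Pi K=0$,

$$\Pi(w_1-\bar H\xi')=\Pi\bar H\Pi\xi^0=\Pi H\Pi\xi^0.$$

The left side has norm at most $3$. Hence there is $\xi''\in\mathrm{Im}\,G$ with $\Pi H\Pi\xi''=\Pi(w_1-\bar H\xi')$ and $\|\xi''\|\le6/\gamma$. The vector $\xi=\xi'+\xi''$ satisfies

$$K\xi=w_2,\qquad \Pi(w_1-\bar H\xi)=0,\qquad \|\xi\|\le7/\gamma.$$

Then $z=K^+(w_1-\bar H\xi)$ satisfies $\bar H\xi+Kz=w_1$ and $\|z\|\le2/k+14/\gamma\le15/\gamma$. The preimage $\mathrm{col}\{\xi,z\}$ has norm below $17/\gamma$.

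It follows that the nonzero eigenvalues of $Q$ have modulus at least $\gamma/17$. Those of $M^2$ therefore lie in $[(1-\rho)^2,1]$. For such an eigenvalue $\mu$, the number $c=(1+\rho^2-\mu)/(2\rho)$ lies in $[-1,1]$. Since $e_{-1}=e_0$, the corresponding component of (7) at time $t$ equals its initial value times

$$\rho^t\big(U_t(c)-\rho U_{t-1}(c)\big),$$

where $U_t$ is the Chebyshev polynomial of the second kind and $U_{-1}=0$. As $|U_t(c)|\le t+1$, this factor has modulus at most $(2t+1)\rho^t$. The component in $\ker M$ is constant, so the limit solves $Q\eta^*=R$. Since $S$ is a multiple of the identity, (5) follows. Each iteration takes $12(m+1)\ell$ rounds, which gives (6). ∎

For clusters of equal size, $\widetilde A$ has the same condition number as $A$. For one-agent clusters and a solvable equation, the method of [10], applied to the minimum-norm problem, sends $O(m\widehat\kappa\sqrt\chi\log(1/\epsilon))$ scalars per link. Here $\widehat\kappa$ is $\max_i\|A_i\|$ divided by the least nonzero singular value of $\widetilde A$. Since $\|\widetilde A\|\le\max_i\|A_i\|$, exact spectral bounds give $\kappa\le\widehat\kappa$. This is the comparison claimed in the introduction.

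**Remark 3.4:** If the agents know $n$ and their column indices, each column can be relayed over $\mathbb G$ just as a row is. Under (D1) or (D3), the proof of Lemma 3.1 applies to any set $\mathcal T$, so (3) still holds. For these diffusions, Theorem 3.3 then needs only $\mathbb G$ to be connected. All messages are scalars, and $m+n$ replaces $m$ in (6).

### B. Time-varying directed networks

Now let $\mathbb G(t)$, $t=0,1,\dots$, be directed graphs with self-loops, and let $\mathbb G_i(t)$ be the subgraphs induced by the clusters. We assume the following.

**(C)** For some integer $B$, the union of $\mathbb G(t)$ over any $B$ consecutive rounds is strongly connected, and the same holds for each $\mathbb G_i(t)$. Every agent knows its current out-degrees in $\mathbb G(t)$ and in its own $\mathbb G_i(t)$.

The agents need not know $B$ or $N$.

A *slot* of length $\ell$ estimates the mean $\bar u$ of values held by a set $\mathcal T$, using push-sum [17], [18] on $\mathbb G(t)$ or $\mathbb G_i(t)$. Start with $s=Ju$ and $\pi=J\mathbf 1$. In each round, every node divides $s$ and $\pi$ equally among its out-neighbors, itself included. After $\ell$ rounds, $v\in\mathcal T$ returns $s_v/\pi_v$. There are $C,\alpha>0$, depending only on $N$ and $B$, such that for every starting time

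$$|s_v/\pi_v-\bar u|\le Ce^{-\alpha\ell}\|u\|_\infty. \tag{8}$$

We recall the argument. By (C), the column stochastic transition matrix of any $NB$ consecutive rounds has all entries at least $\varepsilon=N^{-NB}$. It therefore contracts the $1$-norm of the zero-sum vector $s-\bar u\pi$ by the factor $1-\varepsilon$, and no round increases that norm. It also gives $\pi_v\ge\varepsilon$ for $\ell\ge NB$. For smaller $\ell$, the ratio is a convex combination of the entries of $u$. So (8) holds with $\alpha=\varepsilon/(NB)$. Below, $\alpha$ may be any exponent for which (8) holds on the given network.

Write $\Pi=\mathrm{diag}\{\Pi_R,\Pi_C\}$. The map $\Pi_R$ averages each row over its owners and takes $m$ slots. The map $\Pi_C$ averages within clusters and takes one slot with vector messages. For $g=\mathrm{col}\{g_v\}$, the number $\|g\|^2/N$ is the mean of $\|g_v\|^2$ over all agents and takes one slot.

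The algorithm runs in epochs $h=1,2,\dots$, and epoch $h$ uses slots of length $2^h$. Each epoch starts afresh with $x=0$, $d=0$, $r=\Pi_R\widehat b$ and $\nu_0=1$. For $j=1,\dots,m$ it performs

$$\begin{aligned}
g&\leftarrow\Pi_C\widehat A^\top r,&\qquad \nu_j&\leftarrow\|g\|^2/N,&\qquad d&\leftarrow g+(\nu_j/\nu_{j-1})\,d,\\
q&\leftarrow\Pi_R\widehat Ad,& \omega_j&\leftarrow\|q\|^2/N,&&\\
x&\leftarrow x+(\nu_j/\omega_j)\,d,& r&\leftarrow r-(\nu_j/\omega_j)\,q.&&
\end{aligned}\tag{9}$$

Each agent uses its own push-sum estimates of all means and overwrites values it no longer needs. An agent that finds $\nu_j\le2^{-h}$ or $\omega_j=0$ *freezes*: for the rest of the epoch it keeps its $x_v$, contributes zeros, and continues to relay. Its published estimate $x_v(t)$ is the result of the last completed epoch, or zero before the first one ends.

**Theorem 3.5:** Under (C), for every $A$ and $b$ there are a least-squares solution $x^*$ and a constant $C'$ such that

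$$\|x_v(t)-x_i^*\|\le C'\exp\Big(-\frac{\alpha\,t}{4m(m+4)}\Big)$$

for all $t$ and all $v$ in cluster $i$. The exponent does not depend on $A$ or $b$, although $C'$ may depend on them and on the network. Agent $v$ uses $O(m_v+n_i)$ memory, and each inter-cluster message has two scalars.

*Proof:* The resource bounds follow from the description. We compare each epoch with an exact run.

*Step 1.* Suppose all means are exact. Then $r\in\mathrm{Im}\,\Pi_R$ and $d\in\mathrm{Im}\,\Pi_C$ throughout. So (9) is the conjugate gradient method for least squares, with matrix $\mathcal A=\Pi_R\widehat A\Pi_C$ and right-hand side $\Pi_R\widehat b$.

We use its finite termination property [14, Sec. 7.4]. Started at zero, the method reaches the minimum-norm least-squares solution after some number $j^*\le\operatorname{rank}\mathcal A$ of steps. Moreover, $\nu_j,\omega_j>0$ for $j\le j^*$, and the next gradient $g$ is zero. Here $\operatorname{rank}\mathcal A\le m$.

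That solution lies in $\mathrm{Im}\,\mathcal A^\top\subseteq\mathrm{Im}\,F$, so it equals $Fx^*$ for some $x^*$. By (1), for every $\bar x$,

$$\|\mathcal AF\bar x-\Pi_R\widehat b\|^2=\|A\bar x-b\|^2/p.$$

Hence $x^*$ is a least-squares solution of $Ax=b$.

*Step 2.* Consider the operations up to the end of step $j^*$, together with the computation of $\nu_{j^*+1}$ if $j^*<m$. They form a finite list that does not depend on $h$. Each is a mean or an arithmetic operation. The latter are Lipschitz near their exact arguments, because all exact denominators are positive. By (8), estimating a mean of bounded inputs adds an error $O(e^{-\alpha2^h})$.

Induction along the list shows that, for all large $h$, every agent's value is within $C_1e^{-\alpha2^h}$ of the exact one, with $C_1$ independent of $h$. No agent freezes during steps $j\le j^*$ of this induction, since the exact $\nu_j,\omega_j$ are fixed positive numbers while $2^{-h}\to0$. If $j^*<m$, every estimate of $\nu_{j^*+1}=0$ is at most $C_1e^{-\alpha2^h}$, which is below $2^{-h}$ for large $h$. All agents then freeze at that point. In either case, the result of epoch $h$ has error $O(e^{-\alpha2^h})$.

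*Step 3.* An epoch has $m+m(m+3)=m(m+4)$ slots. If $h$ is the last epoch completed by time $t$, then $t<m(m+4)2^{h+2}$. This gives the stated bound for large $t$. Enlarging $C'$ covers the finitely many earlier epochs. ∎

### C. Limits of linear algorithms

Call an algorithm *linear* if each agent has a finite-dimensional state $\phi_v$ with the following properties. Its initial value is linear in $b_v$. The agent's messages and estimate are linear in $(\phi_v,b_v)$. The update or derivative of $\phi_v$ is linear in $(\phi_v,b_v)$ and the received messages. The coefficients may depend on $A$, the network and time, but not on $b$.

Call the algorithm *correct* if its estimates converge to a solution whenever $Ax=b$ is solvable, for every splitting of $b$. Started at zero, the algorithm of [1] is linear and time invariant. Algorithm (4) is linear and periodic, since $\pi$ does not depend on $b$. The next result is a cut-set rank argument in the tradition of [19].

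**Proposition 3.6:** Let $A$ have full column rank, let $p\ge2$, and put $n'=n-n_1$.

(a) On a fixed network, a correct time-invariant linear algorithm, in continuous or discrete time, sends signals of total dimension at least $n'$ out of cluster 1. If $v$ is the only agent of cluster 1 with outside neighbors, then $\dim\phi_v\ge n'-m_v$.

(b) On a fixed network, a correct periodic linear algorithm in discrete time sends at least $n'$ scalars out of cluster 1 per period.

(c) Suppose a discrete-time linear algorithm is correct on every network satisfying (C). Suppose also that, for some $T$, its coefficients are $2T$-periodic whenever the network is. Then for each $v$ in cluster 1, there is such a network on which $\dim\phi_v\ge n'-m_v$.

*Proof:* Take $b_1=Ax^*$ with $x^*$ arbitrary, and $b_i=0$ for $i>1$. The joint state $\psi$ outside cluster 1 starts at zero. The estimates there converge to $Xx^*$, where $X$ has rank $n'$.

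In case (b), suppose $a$ scalars leave cluster 1 per period. Sampling once per period gives

$$\psi_{j+1}=\Phi\psi_j+\Gamma Y_jx^*, \tag{10}$$

where $Y_j$ has $a$ rows and grows at most exponentially. Write the sampled estimates as $D\psi_j=X_jx^*$, so that $X_j\to X$. For small $|\zeta|$,

$$\sum_j\zeta^jX_j=\zeta D(I-\zeta\Phi)^{-1}\Gamma\sum_j\zeta^jY_j,$$

which has rank at most $a$. The left side is analytic for $|\zeta|<1$, so its minors of order $a+1$ vanish throughout that disc. Multiply by $1-\zeta$ and let $\zeta\uparrow1$. Abel's theorem gives $\operatorname{rank}X\le a$, proving (b).

The discrete-time case of (a) has period one. In continuous time, the Laplace transform of the estimate map is $D(sI-\Phi)^{-1}\Gamma\widehat Y(s)$ for large $\operatorname{Re}s$. It is analytic for $\operatorname{Re}s>0$, and $s$ times it tends to $X$ as $s\downarrow0$. The same rank argument applies. For the memory bound, take $(\phi_v,b_v)$ as the outgoing signal.

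For (c), alternate two graphs for $T$ rounds each. In the first, each cluster is complete and there are no other links. In the second, $v$ and the agents outside cluster 1 form a complete graph, and the rest of cluster 1 is isolated. Condition (C) holds with $B=2T$.

Restrict $x^*$ to the subspace on which $b_v=0$. There $X$ has rank at least $n'-m_v$. Equation (10) holds over windows of $2T$ rounds, with $Y_jx^*$ equal to the state of $v$ at the middle of the window. The rank argument now gives $\dim\phi_v\ge n'-m_v$. ∎

## IV. An Example

Let $A$ be an invertible $m\times m$ matrix, distributed over $m$ clusters of $m$ agents with one entry per agent. In the fixed case, let a single link join cluster 1 to the rest. The preceding results give the following comparison. The lower bounds concern that link and its endpoint in cluster 1, or, in the time-varying case, the network constructed in Proposition 3.6(c).

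| Algorithm | Network | Memory per agent | Scalars per inter-cluster message |
|---|---|---|---|
| Rai, Mou and Anderson [1] | fixed | $m+1$ | $m$ |
| Any time-invariant linear | fixed | $\ge m-2$ | $\ge m-1$ |
| Theorem 3.3 | fixed | $O(1)$ | $1$ |
| Any periodic linear | time-varying | $\ge m-2$ | — |
| Theorem 3.5 | time-varying | $O(1)$ | $2$ |

By Proposition 3.6(b), a periodic linear algorithm with scalar messages needs a period of at least $m-1$ rounds on the fixed network. The period in Theorem 3.3(ii) is $12(m+1)\ell$, where $\ell$ is the length of one diffusion.

## V. Conclusions

With a common clock, a clustered network without aggregators can compute least-squares solutions exponentially fast, using memory proportional to the dimensions of each agent's own block. On fixed connected undirected networks, this is achieved by a periodic linear algorithm with scalar inter-cluster messages. On time-varying directed networks satisfying (C), it is achieved by a nonlinear algorithm with growing epochs. We have not determined whether the product $m\kappa\sqrt\chi$ in (6) is necessary, or whether an aperiodic linear algorithm can match Theorem 3.5.

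## References

[1] A. Rai, S. Mou, and B. D. O. Anderson, "A distributed algorithm for solving linear equations in clustered multi-agent systems," *IEEE Control Systems Letters*, 2023.

[2] S. Mou, J. Liu, and A. S. Morse, "A distributed algorithm for solving a linear algebraic equation," *IEEE Trans. Automatic Control*, vol. 60, no. 11, 2015.

[3] X. Wang, S. Mou, and B. D. O. Anderson, "Scalable, distributed algorithms for solving linear equations via double-layered networks," *IEEE Trans. Automatic Control*, vol. 65, no. 3, 2020.

[4] Y. Huang, Z. Meng, and J. Sun, "Scalable distributed least square algorithms for large-scale linear equations via an optimization approach," *Automatica*, vol. 146, 2022.

[5] V. H. Pham and H.-S. Ahn, "Distributed least square approach for solving a multiagent linear algebraic equation," arXiv:2303.07884.

[6] J. F. C. Mota, J. M. F. Xavier, P. M. Q. Aguiar, and M. Püschel, "Distributed optimization with local domains: Applications in MPC and network flows," arXiv:1305.1885.

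[7] M. Bianchi and S. Grammatico, "The END: Estimation network design for efficient distributed equilibrium seeking," arXiv:2208.11377.

[8] L. Wang, Z. Ren, D. Yuan, and G. Shi, "Distributed solvers for network linear equations with scalarized compression," arXiv:2401.06332.

[9] "Scalable distributed least squares algorithm for linear algebraic equations via periodic scheduling," arXiv:2411.06883.

[10] D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov, and D. Kovalev, "Decentralized optimization with coupled constraints," arXiv:2407.02020.

[11] D. Yarmoshik, N. T. Nguyen, A. Rogozin, and A. Gasnikov, "Complexity of decentralized optimization with mixed affine constraints," arXiv:2602.04479.

[12] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optimization*, vol. 27, no. 4, 2017.

[13] R. R. Coifman and M. J. Hirn, "Bi-stochastic kernels via asymmetric affinity functions," arXiv:1209.0237.

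[14] Å. Björck, *Numerical Methods for Least Squares Problems*. SIAM, 1996.

[15] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Computational Mathematics and Mathematical Physics*, vol. 4, no. 5, 1964.

[16] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *Proc. ICML*, 2017.

[17] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," *Proc. FOCS*, 2003.

[18] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Trans. Automatic Control*, vol. 60, no. 3, 2015.

[19] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, vol. 27, no. 2, 1980.
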